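# Localized Oscillators on Hypertrees and their Application to Cycle Lengths of Quenches in the $k$-XOR-SAT Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations of the synchronous quench on 3-regular 3-XOR-SAT, Maier, Behrens and Zdeborová found limit cycles whose lengths are multiples of 12. We ask which integers divide the cycle length of a large instance with $k\ge3$. For odd degree $d\ge3$ and every $q\geq 2$, we construct a hypertree with $O(\log q)$ nodes and a frozen boundary whose cycle length is a multiple of $q$. For even $d$, no such hypertree oscillates. A random instance contains these oscillators with high probability once a positive fraction of its nodes have a given odd degree $d\geq 3$ and a neighborhood that never moves. Its cycle length is then divisible by every integer up to $n^\gamma$, and its transient lasts at least $n^\gamma$ steps, for some $\gamma>0$. We verify the condition for standard random $k$-XOR-SAT at every clause density from a uniform start. We also verify it for regular instances of odd degree started at low energy, where we prove upper bounds of the same form. For regular instances of odd degree with a uniform start, the conclusion is conditional: we assume that typical nodes become periodic in bounded time and that a positive fraction freeze.

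## 1 Introduction

The quench is one of the simplest search algorithms for constraint satisfaction. At each step, every variable that sees a majority of violated constraints is flipped. For parity constraints it is the parallel bit-flipping decoder of coding theory [2]. With pairwise constraints its limit cycles have length at most two, by the theorem of Goles and Olivos [3].

Maier, Behrens and Zdeborová [1] studied the quench on $d$-regular $k$-uniform hypergraphs, using simulations and the backtracking dynamical cavity method (BDCM). For $d=4$ they found that the fraction of nodes moving in the attractor decays as $1/n$. For $d=k=3$ they found that the cycle lengths of large instances are multiples of 12, with an apparently heavy-tailed distribution. They classified this case as having transients of order $\log n$ and cycles of order $n$, and left the factor 12 unexplained.

We ask where this factor comes from and which other integers divide the cycle length. We exhibit oscillators of periods 4 and 6 with only four and seven moving nodes. They are the beginning of an infinite family: at odd degree, a hypertree of size $O(\log q)$ can count modulo $q$. We then show that a random instance with enough motionless neighborhoods contains such a counter for every $q$ up to a power of $n$. Its cycle length is therefore at least a stretched exponential, and its transient is at least polynomial.

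This applies unconditionally to several ensembles, listed in Table 1. For the exactly regular ensemble with a uniform start, which is the one simulated in [1], we need the assumption that the dynamics settles locally and partly freezes. We do not prove that assumption.

Two of the ideas have precedents. Long cycles arising as least common multiples of local periods are familiar in random Boolean networks [4]. Lynch [5] used this mechanism to prove that critical networks have superpolynomial mean cycle length. His oscillators are directed loops with periods linear in their size, whereas ours are trees with exponential periods. It is also known that externally imposed update schedules or local clocks can give symmetric networks long cycles and computational universality [6, 7]. Here the update is fully synchronous, and the quench has to generate its own clocks.

Section 2 fixes the notation and the ensembles. Section 3 constructs the oscillators, and Section 4 applies them to random instances. Two longer arguments are given in the appendices.

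## 2 The Quench on Random Hypergraphs

### 2.1 Notation

**Dynamics.** There are $n$ nodes with spins $x_i\in\{\pm1\}$ and $m$ clauses of order $k\ge3$ with couplings $J_a\in\{\pm1\}$. Set $u_a=1$ if clause $a$ is violated, meaning $J_a\prod_{i\in a}x_i=-1$, and $u_a=0$ otherwise. Set $f_i(t)=1$ if node $i$ flips between times $t$ and $t+1$. The quench is

$$
f_i(t)=\mathbb 1\Big\{\sum_{a\in\partial i}u_a(t)>\frac{d_i}2\Big\},\qquad u_a(t+1)=u_a(t)\oplus\bigoplus_{i\in a}f_i(t), \tag{1}
$$

where $d_i$ is the degree of $i$ and $\oplus$ is addition modulo 2. This is the flip rule as written in Appendix A of [1]. Equivalently, each node adopts the majority of the *preferences* $J_a\prod_{j\in a\setminus i}x_j$ of its clauses, and keeps its value in a tie. The flips depend only on the hypergraph and on $u(0)$.

**Observables.** We write $c$ for the length of the limit cycle of $x(t)$, and $\tau$ for the first time at which $x(t)$ lies on it. A *rattler* is a node that is not constant on the cycle, and $\rho$ is the fraction of rattlers.

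A clause is *idle* if none of its nodes ever flips. A node is *still* if all its clauses are idle.

For a binary sequence $\varphi$, put $\Delta\varphi(t)=\varphi(t+1)\oplus\varphi(t)$. Finally, let
$$\Lambda(Q)=\operatorname{lcm}(1,2,\dots,\lfloor Q\rfloor).$$
Chebyshev's estimates give $\Lambda(Q)=e^{\Theta(Q)}$.

### 2.2 Random Instances

**Ensembles.** In the configuration model, node $i$ has $d_i$ numbered half-edges and each clause has $k$ numbered slots. The $M=km$ half-edges are matched to the slots uniformly at random. Sums in (1) count multiplicities. The *regular ensemble* has all degrees equal to $d\ge3$. It is simple with probability bounded away from zero, so statements that hold with high probability (w.h.p.) also hold for uniformly random simple hypergraphs [8].

**Initial condition.** In an *$\eta$-start*, each clause is initially violated with probability $\eta\in(0,1)$, independently of the other clauses and of the hypergraph. Uniform spins with spin-glass couplings give $\eta=1/2$, which we call the *uniform start*. A small $\eta$ describes a quench from a planted assignment of low energy.

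**Local limit.** The first $T$ steps at a node depend only on a ball of bounded radius. We use the standard fact that the empirical distribution of such balls converges in probability. For the regular ensemble the limit is the *Bethe lattice*, the infinite $d$-regular $k$-uniform hypertree, with an $\eta$-start.

## 3 Localized Oscillators on Hypertrees

A *gadget* is a finite $k$-uniform hypertree with initial clause values, in which every node has degree $d$ or 1. The nodes of degree 1 are called *walls* and are held fixed. The other nodes follow (1). The *size* $s$ of a gadget is its number of nodes plus its number of clauses.

Gadgets describe all finite excitations of the Bethe lattice. Indeed, any finite set of violated clauses lies in a gadget. Each wall then has $d-1$ satisfied clauses outside the gadget, so by induction neither the walls nor the nodes beyond them ever flip.

**Theorem 1.** *Let $d,k\ge3$.*

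*(a) If $d$ is even, every gadget of size $s$ reaches a fixed point within $s^2$ steps.*

*(b) If $d$ is odd, there is $K=K(d,k)$ such that for every integer $q\ge2$ some gadget $\Gamma_q$ of size at most $K\log q$ has cycle length divisible by $q$ and transient length at least $q$.*

The order $\log q$ is optimal, since a gadget of size $s$ has at most $2^s$ configurations.

### 3.1 Even Degree

*Proof of Theorem 1(a).* Let $j$ be the number of nodes that are not walls, and root the gadget at one of them. Suppose that node $i$ makes consecutive flips at steps $t<t'$. The sum of the preferences of its clauses is even and nonzero at both times, with opposite signs. Hence at least two preferences have changed.

At most one of these belongs to the parent clause of $i$. Some child of $i$ has therefore flipped at a step in $[t,t')$. The total numbers of flips thus satisfy
$$F_i\le1+\sum_{i'\text{ child of }i}F_{i'},$$
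which gives $F_i\le j$. There are at most $j^2$ flips in all, and a step without flips is a fixed point. ∎

### 3.2 Odd Degree: The Factor 12

**Padding.** For odd $d$, it suffices to build hypertrees whose mobile nodes have degree 1 or 3 and whose clauses have at most three members. A clause is completed to order $k$ by adding walls of spin $+1$. The degree of a node is raised by two by attaching two clauses that otherwise contain only walls, one satisfied and one violated. These two clauses disagree at all times and cancel in the vote. Padding multiplies the size by at most a constant depending on $d$ and $k$.

In the following examples all couplings are $+1$ unless stated otherwise.

**Period 4.** Take the clauses $\{a,b,w\}$, $\{w,w'\}$ and $\{w\}$, and use the same letter for a node and its spin. Start with $ab=-1$ and $w'=-w$. We have $a(t+1)=b(t)w(t)$ and $b(t+1)=a(t)w(t)$, so $ab$ is conserved. The first and third clauses therefore cancel in the vote of $w$. Hence $w$ and $w'$ exchange values at each step, and
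$$a(t+2)=a(t)\,w(t)\,w(t+1)=-a(t).$$
The cycle length is 4.

**Period 6.** Take a clause $\{a,b,w\}$. Attach to $a$ a tail consisting of the clauses $\{a\}$, $\{a,a_1\}$, $\{a_1,a_2\}$, and $\{a_1\}$, the last with coupling $-1$. Attach an identical tail to $b$.

Start with $(a,a_1,a_2)=(+,-,+)$. Whatever $b$ and $w$ do, this state recurs at all even times. At odd times $(a_1,a_2)=(+,-)$, and $a$ equals the previous value of $bw$.

Start the other tail in the opposite phase, $(b_1,b_2)=(+,-)$, so that $b=+1$ at odd times. For even $t$ we get $a(t+1)=b(t)w(t)$ and $w(t+1)=b(t)$. Two steps therefore act as
$$(b,w)\mapsto(w,bw).$$
This map permutes the three states other than $(+,+)$ cyclically. From any of them the cycle length is 6.

An instance in which both gadgets run has a cycle length divisible by 12.

### 3.3 Odd Degree: Every Factor

The main obstacle is that interactions are reciprocal, so a node that sends a signal is disturbed by the receiver. Clauses with three members remove this obstacle, because two members that flip together cancel each other.

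**Clocks.** A *clock* for a binary sequence $\varphi$ is a rooted hypertree with initial values and the following property. When its root is placed in one further clause, the root flips according to $\varphi$, whatever that clause does.

**Lemma 2.** *If $P$ is a power of two, every $P$-periodic binary sequence has a clock whose size is bounded in terms of $P$.*

*Proof.* A wall is a clock for the zero sequence. Suppose that $\Delta\varphi$ has a clock. Give a new root $w$ two clauses, both with initial value $\varphi(0)$. Each of them contains $w$, a mobile node of degree one, and the root of its own clock for $\Delta\varphi$.

Assume that both clauses have value $\varphi(t)$ at time $t$. They outvote the third clause of $w$, so $f_w(t)=\varphi(t)$. The degree-one nodes also flip exactly when $\varphi(t)=1$. In each clause these two flips cancel, and the new value is $\varphi(t)\oplus\Delta\varphi(t)=\varphi(t+1)$. We have thus built a clock for $\varphi$.

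Since $P$ is a power of two, $\Delta^P\varphi(t)=\varphi(t+P)\oplus\varphi(t)=0$. The recursion ends after $P$ levels. ∎

The initial spin of a root can be chosen freely by adjusting the couplings inside its clock. Every $P$-periodic sequence of signs is therefore the spin trajectory of a clock root.

**A programmable line.** Take nodes $z_0,\dots,z_L$, where $z_0$ and $z_L$ are walls of spin $+1$. Add the clauses $\{z_j,z_{j+1},A_j\}$ for $0\le j<L$ and $\{z_j,H_j\}$ for $0<j<L$, with couplings $+1$. Here $A_j$ and $H_j$ are roots of separate clocks. The result is a hypertree on which

$$
z_j(t+1)=\operatorname{maj}\big(A_{j-1}(t)\,z_{j-1}(t),\ A_j(t)\,z_{j+1}(t),\ H_j(t)\big). \tag{2}
$$

**Lemma 3.** *Fix a one-dimensional nearest-neighbor cellular automaton with a finite alphabet. There are an integer $W$ and a power of two $P$ with the following property. For every $\ell$, the line (2) with $L=(2\ell+2)W$ and suitable $P$-periodic clocks simulates the automaton on $\ell$ cells between fixed end markers. Any initial state can be encoded, and the state after $j$ steps is read from fixed nodes at time $jP$.*

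The proof is in Appendix A. Since $P$ does not depend on $\ell$, the line and its clocks have total size $O(\ell)$.

**A counter.** We can now finish the construction.

*Proof of Theorem 1(b).* Put $\ell=\lceil\log_2q\rceil+1$. Consider a Turing machine on $\ell$ cells with two binary tracks, one holding $q$ and the other a register $r$. Its head sweeps back and forth. On the outward sweep it adds 1 to $r$ modulo $2^\ell$ and compares the result with $q$. On the return sweep it erases $r$ if the two were equal. Each round trip takes $2\ell$ steps.

This machine does not depend on $q$. Recording the head and its state in the cell that it occupies turns it into a nearest-neighbor cellular automaton. Let $\Gamma_q$ be the gadget obtained from Lemma 3, started with $r=q$.

Let $R=2\ell P$. The register values $r_j$ read at times $jR$ are
$$q,\ q+1,\ \dots,\ 2^\ell-1,\quad 0,1,\dots,q-1,\quad 0,1,\dots,q-1,\quad\dots$$
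If $c$ is the cycle length of the gadget, then $r_{j+c}=r_j$ whenever $jR\ge\tau$. Hence $q$ divides $c$. Since $2^\ell\ge2q$, the value $r_{q-1}$ never recurs. Thus $\tau>(q-1)R$, and in particular $\tau\ge q$. ∎

## 4 Application to Random Instances

### 4.1 General Picture

| Ensemble | Start | Cycle length $c$ | Transient $\tau$ |
|---|---|---|---|
| Regular, $d$ even | small $\eta$ | bounded in probability | $O(\log^2n)$ |
| Regular, $d$ odd | small $\eta$ | multiple of $\Lambda(n^{\gamma_1})$, divisor of $\Lambda(n^{\gamma_2})$ | between $n^{\gamma_1}$ and $n^{\gamma_2}$ |
| Standard random $k$-XOR-SAT, any density | uniform | multiple of $\Lambda(n^\gamma)$ | at least $n^\gamma$ |
| Regular, $d$ odd, a fraction of clauses deleted at random | uniform | multiple of $\Lambda(n^\gamma)$ | at least $n^\gamma$ |
| Regular, $d$ odd, *under the hypotheses of Theorem 8* | uniform | multiple of $\Lambda(n^\gamma)$ | at least $n^\gamma$ |

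*Table 1: Attractors of the quench for $d,k\ge3$. The bounds involving $n$ hold w.h.p.*

### 4.2 Still Nodes Force Every Gadget to Appear

Finding a subgraph shaped like $\Gamma_q$ is not enough. Its walls must stay fixed forever, and this is not a local event. We handle it with the switching method (see [8]), using a switching that preserves the entire trajectory of every node outside the gadget. Nothing needs to be known about the dynamics elsewhere.

**Theorem 4.** *Let $d\ge3$ be odd and $k\ge3$. There is $\kappa=\kappa(d,k)>0$ with the following property. Fix $\eta,\delta\in(0,1)$ and put*
$$\gamma=\frac{\kappa}{\log\big(1/(\delta\eta(1-\eta))\big)}.$$
*Consider the configuration model with any degree sequence and an $\eta$-start. Let $S$ be the number of still nodes of degree $d$. If $M$ is large enough, then with probability at least $1-M^{-1/2}$, either $S<\delta M$ or*
$$\Lambda(M^\gamma)\ \text{divides}\ c\qquad\text{and}\qquad\tau\ge\lfloor M^\gamma\rfloor .$$

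*Proof.* Fix a gadget $\Gamma$ with $v$ nodes and $g$ clauses, and suppose that $s=v+g$ satisfies $2ks\le\delta M$. Its factor graph has $s-1$ edges. Number its half-edges and slots.

An *active copy* of $\Gamma$ is an injective embedding into the instance that sends nodes to nodes of degree $d$, preserves the numbered edges and the initial clause values, and sends walls to nodes that never flip. The nodes of an active copy flip exactly as in $\Gamma$. A copy is determined by the image of any one of its nodes or clauses.

Let $B$ be the set of outcomes $\omega$, each consisting of a matching and initial values, that have $S\ge\delta M$ and no active copy. Put $\eta_*=\eta(1-\eta)$. We claim that

$$
\mathbb P(B)\le\frac1M\left(\frac{8k(d+1)}{\delta}\Big(\frac2{\eta_*}\Big)^{d}\right)^{s}. \tag{3}
$$

**The switching.** Let $\omega\in B$. It has at least $\delta M/k$ idle clauses. Choose in order $g$ distinct idle clauses, and then $v$ distinct still nodes of degree $d$ lying in none of them. There are at least $(\delta M/2k)^s$ choices. Identify the chosen nodes and clauses with those of $\Gamma$. Call the clauses of $\omega$ that contain a chosen node *buffers*. They are idle, and none of them is a chosen clause.

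Each edge of $\Gamma$ specifies a half-edge $h$ of a chosen node and a slot $b$ of a chosen clause. In $\omega$, the half-edge $h$ is matched to a slot $b'$ of a buffer. The slot $b$ is matched to a half-edge $h'$ of an unchosen node that never flips. Replace the pairs $(h,b')$ and $(h',b)$ by $(h,b)$ and $(h',b')$. These $s-1$ exchanges involve disjoint pairs.

Finally, give the chosen clauses their initial values from $\Gamma$, and make all buffers initially satisfied. Call the result $\omega'$. At most $dv+g\le ds$ initial values have changed, so
$$\mathbb P(\omega')\ge\eta_*^{ds}\,\mathbb P(\omega).$$

**The dynamics after switching.** We show by induction on time that in $\omega'$ the buffers stay satisfied, the chosen nodes and clauses evolve as in $\Gamma$, and all other nodes and clauses evolve as in $\omega$.

Assume that the clause values at time $t$ are as stated. There are four kinds of nodes.

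- An unchosen node that lay in no buffer and no chosen clause sees the same values as in $\omega$.
- Any other unchosen node never flips in $\omega$. Each of its half-edges now sees either the same value as in $\omega$ or a satisfied buffer, so it does not flip.
- A chosen wall has $d-1$ half-edges in buffers, so it does not flip.
- Any other chosen node has all its half-edges inside the copy, and behaves as in $\Gamma$.

In $\omega'$, the buffers contain only nodes of the second and third kinds, so they stay satisfied. The chosen clauses have their members from $\Gamma$, and the remaining clauses have their members from $\omega$. This completes the induction. In particular, the new copy is active.

**Counting preimages.** Every active copy in $\omega'$ contains a chosen node, a chosen clause or a buffer, since otherwise it would be active in $\omega$. There are at most $(d+1)s$ such vertices. Hence $\omega'$ has at most $(d+1)s^2$ active copies.

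Given $\omega'$, we recover $\omega$ and the choices from the new copy, the $s-1$ half-edges $h'$, and the old values of at most $ds$ clauses. Summing $\mathbb P(\omega')$ over all $\omega\in B$ and all choices gives
$$\mathbb P(B)\,\Big(\frac{\delta M}{2k}\Big)^{s}\eta_*^{ds}\le(d+1)s^2\,M^{s-1}\,2^{ds}.$$
Since $(d+1)s^2\le(4(d+1))^s$, this proves (3).

**All counters at once.** Put $\zeta=\delta\eta_*\le1/4$. The right side of (3) is at most $M^{-1}\zeta^{-Ds}$ for some $D=D(d,k)$. For $q\le M^\gamma$, the gadget $\Gamma_q$ has size at most $K\gamma\log M$. For large $M$ the bound (3) applies to it and is at most $M^{DK\kappa-1}$.

Take $\kappa=1/(2+2DK)$ and note that $\gamma\le\kappa$. By a union bound, outside an event of probability $M^{-1/2}$, either $S<\delta M$ or every $\Gamma_q$ with $2\le q\le M^\gamma$ has an active copy. The cycle length of an active copy divides $c$, and its transient length is at most $\tau$. ∎

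### 4.3 Quenches from Low Energy

At low energy we can bound $c$ and $\tau$ from above as well, and the parity of the degree decides the outcome.

**Theorem 5.** *Let $d,k\ge3$. There are $\eta_0,a_1,a_2>0$, depending only on $d$ and $k$, such that the regular ensemble with an $\eta$-start satisfies the following for each fixed $\eta\in(0,\eta_0)$.*

*(a) If $d$ is odd, put $\gamma_1=a_1/\log(1/\eta)$ and $\gamma_2=a_2/\log(1/\eta)$. Then w.h.p.*
$$\Lambda(n^{\gamma_1})\mid c,\qquad c\mid\Lambda(n^{\gamma_2}),\qquad n^{\gamma_1}\le\tau\le n^{\gamma_2}.$$
*In particular, $c=\exp(n^{\Theta(1)})$.*

*(b) If $d$ is even, the number of rattlers and the cycle length are bounded in probability, and $\tau=O(\log^2n)$ w.h.p.*

*Proof.* We confine the activity by an expansion argument in the style of Sipser and Spielman [2].

**Expansion.** For a set $U$ of $j\le n/k$ nodes, let $\partial U$ be the set of clauses that meet it. Take $\beta\in\{1,3/2\}$ and $r=\lfloor(d-\beta)j\rfloor$. The expected number of such sets with $|\partial U|\le r$ is at most

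$$
\binom nj\binom mr\Big(\frac rm\Big)^{dj}\le\Big(e^{d+1}k^\beta\,(j/n)^{\beta-1}\Big)^{j}. \tag{4}
$$

For $\beta=3/2$ and a small constant $\lambda\le1/(2dk)$, the sum of (4) over $1\le j\le\lambda n$ tends to zero. We may therefore assume that $|\partial U|\ge(d-3/2)|U|$ whenever $|U|\le\lambda n$.

**Few nodes move.** Let $X$ be the set of nodes that ever flip, ordered by the time of their first flip. A *cluster* is a connected component of $X$, where nodes are adjacent if they share a clause. Let $V(U)$ be the number of initially violated clauses in $\partial U$.

Suppose that $U$ is a cluster or an initial segment of $X$. Charge each initially satisfied clause of $\partial U$ to its earliest flipping member, which belongs to $U$. The clause is still satisfied when that node first flips, so each node is charged at most $(d-1)/2$ times. For $|U|\le\lambda n$, expansion gives

$$
V(U)\ge\Big(d-\frac32-\frac{d-1}2\Big)|U|\ge\frac{|U|}2. \tag{5}
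$$

If $\eta_0$ is small, w.h.p. fewer than $\lfloor\lambda n\rfloor/2$ clauses are initially violated. By (5), $X$ has no initial segment of size $\lfloor\lambda n\rfloor$. Thus $|X|<\lambda n$, and at least $n-dk|X|\ge n/2$ nodes are still. For odd $d$, Theorem 4 with $\delta=1/(2d)$ gives the lower bounds in (a).

**Clusters are small.** For a given hypergraph and a given set $U$ of size $j$, the event $V(U)\ge j/2$ has probability at most $2^{dj}\eta^{j/2}$. There are at most $n(edk)^j$ connected sets of size $j$. For small $\eta_0$, the product of these bounds is at most $n\eta^{j/4}$. By (5), w.h.p. every cluster has size at most
$$j_*=\frac{8\log n}{\log(1/\eta)}.$$

The nodes bordering a cluster never flip. Each cluster is therefore an autonomous system with at most $2^{j_*}$ states. Since $c$ is the least common multiple of the clusters' cycle lengths and $\tau$ is their largest transient, the upper bounds in (a) follow with $a_2=8\log2$.

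**Even degree.** If the factor graph on $U\cup\partial U$ is a tree, the cluster $U$ stops within $j_*^2$ steps by the argument of Section 3.1. Otherwise $|\partial U|\le(d-1)|U|$.

Let $Y$ be the total size of all sets $U$ with $|U|\le\lambda n$, $|\partial U|\le(d-1)|U|$ and $V(U)\ge|U|/2$. By (4) with $\beta=1$,
$$\mathbb EY\le\sum_{j\ge1}j\,\big(e^{d+1}k\,2^d\sqrt\eta\big)^j=O(1)$$
for small $\eta_0$. W.h.p. the clusters that are not trees contain at most $Y$ nodes in all. There are then at most $Y$ rattlers, $c\le2^Y$, and $\tau\le\max(j_*^2,2^Y)$. This proves (b). ∎

Part (b) gives, at low energy, the bound $\rho=O(1/n)$ in probability. This is the scaling observed in [1] from the uniform start.

### 4.4 Quenches from the Uniform Start

**Ensembles with nodes of degree one.** In *standard random $k$-XOR-SAT* there are $\lfloor\alpha n\rfloor$ clauses with uniformly random couplings, and each slot is filled by an independent uniform node.

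**Theorem 6.** *Let $k\ge3$, and take the uniform start in either of the following ensembles:*

*(a) standard random $k$-XOR-SAT with any fixed density $\alpha>0$;*

*(b) the regular ensemble of odd degree $d\ge3$, with each clause deleted independently with any fixed probability $\varepsilon\in(0,1)$.*

*Then there is $\gamma>0$ such that w.h.p. $\Lambda(n^\gamma)$ divides $c$ and $\tau\ge n^\gamma$.*

*Proof.* Put $d=3$ in case (a). Consider a component consisting of a node of degree $d$ and its $d$ clauses, all initially satisfied, whose other members have degree one. Its central node is still. In both ensembles this component has positive probability in the local limit. Hence w.h.p. $M=\Theta(n)$ and $S\ge\delta M$ for some constant $\delta>0$. Conditionally on the degrees, both ensembles are configuration models, so Theorem 4 applies. ∎

**Exactly regular hypergraphs.** Here small components are not available. Stillness also looks like a strong requirement, because it forbids flips during the violent first steps of the quench. On the Bethe lattice, however, it follows from the weakest form of freezing.

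**Proposition 7.** *Let $d\ge3$ be odd, $k\ge3$ and $\eta\in(0,1)$. On the Bethe lattice with an $\eta$-start, exactly one of the following holds.*

*(i) Almost surely every node flips infinitely often.*

*(ii) A given node is still with positive probability. Moreover, there is $\theta>0$ such that every gadget of size $s$, at any given position, is active with probability at least $\theta^s$.*

The proof is in Appendix B. In case (ii), a given node belongs to an active gadget with cycle length divisible by $q$ with probability at least $q^{-O(1)}$. So as soon as any node can freeze, local cycle lengths have a heavy tail, and no fixed cycle length describes all nodes.

To return to finite hypergraphs, call node $i$ *$(p,\ell)$-periodic* if $x_i(t+\ell)=x_i(t)$ for all $t\ge p$. We say that the quench *settles* if for every $\varepsilon>0$ there are $p$ and $\ell$ such that, for all large $n$, the expected fraction of nodes that are not $(p,\ell)$-periodic is below $\varepsilon$. This is the regime in which one expects the BDCM, with bounded path and cycle lengths, to approximate typical trajectories.

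**Theorem 8.** *Let $d\ge3$ be odd and $k\ge3$. Consider the regular ensemble with an $\eta$-start, for any fixed $\eta\in(0,1)$. Assume that the quench settles and that $\mathbb E\rho$ does not tend to 1. Then there is $\gamma>0$ such that w.h.p. $\Lambda(n^\gamma)$ divides $c$ and $\tau\ge n^\gamma$.*

*For $d=k$, the same implication holds for the antiferromagnet $J_a\equiv-1$ started from uniform spins.*

*Proof.* By the two assumptions, there are $p$ and $\delta_0>0$ such that, along a subsequence, an expected fraction at least $\delta_0$ of the nodes are constant from time $p$ on. By local convergence, a node of the Bethe lattice is constant on $[p,T]$ with probability at least $\delta_0$, for every $T$. Letting $T\to\infty$ excludes case (i) of Proposition 7. A node of the lattice is therefore still with some probability $\theta_0>0$.

Given $\varepsilon>0$, take $p$ and $\ell$ from the definition of settling. Let $S'$ count the nodes whose clauses contain no node that changes during $[0,p+\ell]$. This is a local condition, so $S'\ge3\theta_0n/4$ w.h.p.

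A $(p,\ell)$-periodic node that is constant on $[0,p+\ell]$ never flips. Hence $\mathbb E(S'-S)\le dk\varepsilon n$, and Markov's inequality gives
$$\mathbb P(S<\theta_0n/2)\le4dk\varepsilon/\theta_0+o(1).$$
Since $\varepsilon$ is arbitrary, $S\ge\theta_0n/2$ w.h.p., and Theorem 4 applies.

For the antiferromagnet with $d=k$, let $Z$ be the size of the kernel of the $n\times n$ incidence matrix over $\mathbb F_2$. Given the hypergraph, $u(0)$ is uniform on a coset of the image of this matrix. Its density with respect to the uniform start is therefore at most $Z$.

Huang [9, Theorem 1.1 with the prime 2] proved that $\mathbb EZ=2+o(1)$ in this configuration model, for fixed odd $d\ge3$. For every event $E$ and every $z>0$ we obtain
$$\mathbb P_{\rm antiferro}(E)\le z\,\mathbb P_{\eta=1/2}(E)+\frac{2+o(1)}z .$$
Events of vanishing probability thus transfer to the antiferromagnet. This covers both local convergence and the failure event of Theorem 4, so the argument above applies unchanged. ∎

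The energy plateau and short transients reported in [1] make the hypotheses of Theorem 8 plausible for $d=k=3$. If they hold, the logarithmic transients and linear cycle lengths reported there are finite-size effects. Our exponent $\gamma$ is very small, so this does not conflict with the simulations. We do not expect the hypotheses to hold for odd $d$ and $k\ge4$, where [1] observes chaotic trajectories.

## 5 Conclusion

For $k\ge3$, the parity of the degree determines what a finite excitation of the quench can do. At even degree it comes to rest in polynomial time. At odd degree it can generate its own clocks and count modulo any integer in logarithmic space. The periods 4 and 6 need very few nodes, which offers an explanation for the factor 12 seen in simulations. In the ensembles covered by Theorems 5(a) and 6, every other integer eventually divides the cycle length too.

The main remaining question is whether the hypotheses of Theorem 8 hold for $d=k=3$ from the uniform start. By Theorem 4 it would be enough to show that a positive fraction of the nodes are still, a quantity that can also be measured in simulations.

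## Appendix A: Programming the Line

We prove Lemma 3.

**Gates.** Consider only the space-time sites $(j,t)$ with $j+t$ even. By (2), the site $(j,t+1)$ is computed from its two parents $(j\pm1,t)$ using the clock values $A_{j-1}(t)$, $A_j(t)$ and $H_j(t)$. No other site of this sublattice uses these three values. Each site can therefore be assigned its own gate
$$\operatorname{maj}(\pm\text{left parent},\ \pm\text{right parent},\ \pm1).$$

Read $+1$ as true. We designate each site either as *blank*, with value $+1$, or as a *token*, carrying one bit of data. The designation does not depend on the data. The available gates include:

- a blank output when one parent is blank, since $\operatorname{maj}(y,1,1)=1$;
- a copy of one parent when the other is blank, since $\operatorname{maj}(y,1,-1)=y$;
- a blank output when the parents are copies of the same token, since $\operatorname{maj}(y,-y,1)=1$;
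- the NAND of the parents, which is $\operatorname{maj}(-y,-y',1)$.

**Operations on tokens.** At even times we keep tokens at distance at least four from one another. Given enough blank space, each of the following operations takes two steps.

- A token *waits* by stepping to one side and back. Waiting tokens step in unison.
- A token *moves* by stepping twice in the same direction.
- A token at $j$ is *duplicated* by copying it to $j\pm1$ and then to $j\pm2$, leaving $j$ blank.
- Tokens at $j\pm2$ are *merged* by stepping to $j\pm1$ and then placing their NAND at $j$, leaving $j\pm2$ blank.
- A token is *erased* by making its children blank. A constant token is *created* by designating a blank as a token.

Neighboring tokens can also be exchanged, by the standard planar crossover [10]. With $w=\mathrm{NAND}(y,y')$, the sequence
$$(y,y')\to(y,y,y',y')\to(y,w,y')\to(y,w,w,y')\to\big(\mathrm{NAND}(y,w),\mathrm{NAND}(w,y')\big)$$
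followed by one more NAND computes the XOR of $y$ and $y'$. The displayed sequence with XOR in place of NAND ends in $(y',y)$.

These operations evaluate any Boolean circuit. Consequently, any fixed Boolean map can be computed inside any sufficiently wide window, with all tokens staying at distance at least two from its ends. The inputs and outputs may occupy any prescribed even positions at distance at least four from each other and from the ends. By waiting, the computation can be given any sufficiently large even duration. Adjacent windows do not interfere, because the sites at and next to their common end stay blank.

**Simulation.** Divide the line into blocks $B_1,\dots,B_{2\ell+2}$ of even width $W$. Store the state of cell $j$, in binary, in both $B_{2j}$ and $B_{2j+1}$. The two extreme blocks store the end markers. One step of the automaton has two phases.

1. Each window $B_{2j-1}\cup B_{2j}$, for $1\le j\le\ell+1$, writes both of the states that it holds into both of its blocks.
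2. Each window $B_{2j}\cup B_{2j+1}$, for $1\le j\le\ell$, now holds the states of cells $j-1$, $j$ and $j+1$. It replaces the contents of both blocks by the new state of cell $j$. The extreme blocks keep only their markers.

These phases use finitely many Boolean maps, none depending on $\ell$. Choose $W$ large enough for all of them, and then a power of two $P$ such that each can be computed in exactly $P/2$ steps. The gate assignment is $P$-periodic in time. Setting all unused clock values to $+1$ gives $P$-periodic clocks. ∎

## Appendix B: From Freezing to Stillness

We prove Proposition 7. The two cases exclude each other, so assume that (i) fails.

**Branches.** As in the dynamical cavity method, cut an edge of the factor graph and impose a trajectory across the cut. A *node branch* consists of a root node and $d-1$ clause branches. It is driven by the values $\sigma$ of the missing clause and returns the flips $\varphi$ of its root. A *clause branch* consists of a root clause and $k-1$ node branches. It is driven by the flips $\varphi$ of the missing node and returns the values $\sigma$ of its root.

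Let $\mathcal N$ be the set of pairs of infinite sequences $(\varphi,\sigma)$ such that a node branch driven by $\sigma$ returns $\varphi$ with positive probability. Let $\mathcal C$ be the set of pairs $(\varphi,\sigma)$ such that a clause branch driven by $\varphi$ returns $\sigma$ with positive probability.

We repeatedly use the following observation. Suppose that the sequences around a vertex satisfy (1) there, and that each adjacent branch returns its assigned output when driven by its assigned input. By induction on time, these are the actual trajectories. Distinct branches have independent initial values, so positive probabilities multiply.

Applying this to $k-1$ node branches with the same behavior gives

$$
(\varphi,\sigma)\in\mathcal N\quad\Longrightarrow\quad\big(\Delta\sigma\oplus(k-1)\varphi,\ \sigma\big)\in\mathcal C. \tag{6}
$$

**Finite-time control.** For all $\varphi$, $\sigma$ and $T$, a clause branch driven by $\varphi$ returns $\sigma$ on $[0,T]$ with positive probability.

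For $T=0$ this concerns only the initial value. To pass from $T$ to $T+1$, it suffices that the initial value is $\sigma(0)$, that one child flips according to $\Delta\sigma\oplus\varphi$ on $[0,T]$, and that the other children do not flip on $[0,T]$. A child follows any prescribed sequence $\psi$ on $[0,T]$ if its $d-1$ clause branches, driven by $\psi$, all return $\psi$ there, since they form a strict majority. By induction this has positive probability.

**Passing through a node.** Let $\varphi$, $\sigma$ and $\sigma'$ be finitely supported, with $\varphi(t)\in\{\sigma(t),\sigma'(t)\}$ for every $t$. We claim that

$$
(\varphi,\sigma)\in\mathcal C\quad\Longrightarrow\quad(\varphi,\sigma')\in\mathcal N. \tag{7}
$$

Choose $T$ beyond the three supports, and drive the $d-1$ clause branches by $\varphi$. With positive probability, half of them return $\sigma$ forever and the other half return $\varphi$ on $[0,T]$.

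At a time $t\le T$, the second half and at least one further clause have value $\varphi(t)$, which makes a majority. At a time $t>T$, the first half and the missing clause are satisfied, which again makes a majority. The root therefore flips according to $\varphi$, proving (7).

**Descent.** Since (i) fails and finitely supported sequences are countable, a given node has some finitely supported flip sequence $\varphi$ with positive probability. On this event, the majority of its clause values at each time is $\varphi(t)$. Replacing the values of one clause by $\varphi$ preserves that majority. Hence $(\varphi,\varphi)\in\mathcal N$.

Suppose that $\varphi\ne0$, and let $T$ be the last time with $\varphi(T)=1$. We find a sequence $\varphi'$ that vanishes from time $T$ on and has $(\varphi',\varphi')\in\mathcal N$.

If $k$ is even, take $\varphi'(t)=\varphi(t+1)$. Then (6) gives $(\varphi',\varphi)\in\mathcal C$, and (7) gives $(\varphi',\varphi')\in\mathcal N$.

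If $k$ is odd, (6) gives $(\Delta\varphi,\varphi)\in\mathcal C$. Both sequences equal 1 at time $T$ and vanish afterwards. Let $\psi$ be $\Delta\varphi$ with its entry at time $T$ set to zero. Applying (7), (6) and (7) in turn gives
$$(\Delta\varphi,\psi)\in\mathcal N,\qquad(\Delta\psi,\psi)\in\mathcal C,\qquad(\Delta\psi,\Delta\psi)\in\mathcal N.$$
Take $\varphi'=\Delta\psi$.

After finitely many repetitions we reach $(0,0)\in\mathcal N$. By (6), also $(0,0)\in\mathcal C$.

**Still nodes and gadgets.** A node is still if its $d$ clauses are initially satisfied and the $d(k-1)$ surrounding node branches return 0 when driven by 0. This has positive probability.

A gadget at a given position is active if its clauses have the prescribed initial values and the $d-1$ outer clause branches at each wall return 0 when driven by 0. These are at most $ds$ independent events, each with probability at least a positive constant depending only on $d$, $k$ and $\eta$. This gives the bound $\theta^s$. ∎
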